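# Online Learning with Adversarial Delays and Incoherent Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Quanrud and Khashabi proved that `online-gradient-descent` has regret $O(L\sqrt D)$ when gradients of length at most $L$ are delayed by $D$ rounds in total. We replace $L^2D$ by the *spectral delay* $S\le 3L^2D$, which measures the undelivered gradients by the top eigenvalue of their Gram matrix instead of by their number. We show that the minimax regret over convex domains is $\Theta(\sqrt S\log(2+L^2D/S))$, and attain it with a deterministic algorithm that needs no timestamps. This rate is never worse than $O(L\sqrt D)$. When the undelivered gradients are orthogonal, its dependence on the average delay drops from a square root to a logarithm. Under a stronger incoherence condition, unmodified `online-gradient-descent` achieves the same improvement, and our analysis of it is tight.

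## 1 Introduction

Picture a player who must keep moving before learning how its earlier moves turned out. In round $t$ it selects a point $x_t$ in a convex set $K$ and pays $f_t(x_t)$, for a convex function $f_t$ chosen by an adversary. Its *regret* after $T$ rounds is $R(T)=\max_{y\in K}\sum_t(f_t(x_t)-f_t(y))$. If every gradient is reported at once, Zinkevich's `online-gradient-descent` has regret $O(\sqrt T)$ [1]. Quanrud and Khashabi showed that the same algorithm has regret $O(\sqrt D)$ when the adversary delays the reports by $D$ rounds in total [2, Theorem 2.1]. In the worst case this is optimal [3].

The worst case, however, repeats a single gradient many times while the player cannot see it. Applications often look different. A thousand advertisements awaiting clicks may involve mostly different features, and then their gradients hardly interact. Quanrud and Khashabi suggest that a sharper analysis should be possible here, and observe that orthogonal gradients make delay free if there is no constraint set [2, Remark 2.3]. That observation does not survive projection onto $K$, which can make orthogonal gradients parallel. We determine what happens in the constrained setting.

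One line of subsequent work refines the dependence on the delays. Skipping very late feedback [4, 5] leads to the bound $O(\min_Q\{|Q|+(\sum_{t\notin Q}d_t)^{1/2}\})$, where $d_t\geq1$ is the delay of round $t$ and $Q$ ranges over sets of rounds. Ryabchenko *et al.* [6] obtain it for convex losses without knowing the delays. Bounds of this kind cannot distinguish orthogonal gradients from identical ones.

A second line takes the gradients into account. The analyses of Recht *et al.* [7], Duchi *et al.* [8] and McMahan and Streeter [9] exploit sparsity when the domain is unconstrained or splits across coordinates. For general domains, Joulani *et al.* [10] and Hsieh *et al.* [11] bound the regret by products of gradient norms, and Flaspohler *et al.* [12] use the norm of the sum of the missing gradients. With about $d$ orthonormal gradients missing at a time, these bounds are of order $\sqrt{dT}$ and $d^{1/4}\sqrt T$, respectively. Ours is $\sqrt T\log d$. On other inputs these data-dependent bounds and ours are incomparable.

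We use the following notation. The set $K\subseteq\mathbb R^n$ is closed and convex, with Euclidean diameter at most $1$. The subgradient $g_t\in\partial f_t(x_t)$ has $\|g_t\|\le L$ and arrives at the end of round $\bar t=t+d_t-1$. We truncate delays so that $\bar t\le T$, which changes no decision. Let
$$D=\sum_t d_t,\qquad \mathcal F_r=\{t:\bar t=r\},\qquad \mathcal C_r=\{t:t\le r\le\bar t\}.$$
We call $\mathcal C_r$ the *backlog* of round $r$. For a set $P$ of rounds, let $\lambda(P)$ be the largest eigenvalue of the Gram matrix $(g_s\cdot g_t)_{s,t\in P}$. It is monotone in $P$, and
$$\lambda(P)\le L^2|P|,\qquad \Big\|\sum_{t\in P}g_t\Big\|^2\le|P|\,\lambda(P).\tag{1}$$
The *spectral delay* is
$$S=\sum_{t=1}^T\big(\lambda(\mathcal C_t)+\lambda(\mathcal C_{\bar t})\big).$$
We always have $S\le3L^2D$ (Lemma 2.2). If no coordinate is used by more than $m$ gradients of any one backlog, then $S\le2mL^2T$, however long the delays are. Logarithms are in base $2$.

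Our main result is that the minimax regret is
$$\Theta\Big(\sqrt S\,\log\big(2+L^2D/S\big)\Big).$$
The upper bound (Theorem 3.1) makes no assumption on the losses or delays beyond those of [2]. The lower bound (Theorem 4.1) holds for every algorithm, even one that receives timestamps. We also sharpen the theorem of [2] for its own algorithm (Theorem 2.1), with a matching example (Theorem A.1). The upper bounds hold for every realized sequence, so the adversary may be adaptive.

Several of our tools have a history. Separating an undelayed regret from a delay term follows [2, 10]. Gram spectra measure interference in parallel coordinate descent and mini-batching [13, 14]. Our dyadic decomposition is the device behind the Rademacher–Menshov inequality, and our lower bound adapts the Hilbert matrix example that shows the sharpness of that inequality and of triangular truncation [15, 16]. Negative movement terms are familiar from optimistic learning [17]. Esposito *et al.* [18] obtain such terms under delays by regularizing toward several past points, whereas we regularize away from them.

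**Paper organization** Section 2 treats unmodified gradient descent and sets up the dyadic decomposition. Section 3 presents the optimal algorithm, and Section 4 the lower bound. Section 5 concludes. The appendices contain the tight example for gradient descent and a variant of the optimal algorithm that knows neither $S$ nor $D$.

## 2 Delayed gradient descent, revisited

**The algorithm** Write $G_r=\sum_{t\in\mathcal F_r}g_t$, and let $\pi_K$ be the Euclidean projection onto $K$. From an arbitrary $x_1\in K$, `online-gradient-descent` sets $x_{r+1}=\pi_K(x_r-\eta G_r)$. The bound of [2] is $R(T)=O(1/\eta+\eta L^2D)$.

**Incoherent neighborhoods** Let $\mathcal N_t=\bigcup_{r=t}^{\bar t}\mathcal C_r$ be the set of rounds whose wait overlaps that of round $t$.

**Theorem 2.1.** *Let $\rho\ge1$ satisfy $\lambda(\mathcal N_t)\le\rho L^2$ for all $t$. For every $\eta>0$ and arbitrary delays,* `online-gradient-descent` *satisfies*
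$$R(T)\le\frac1{2\eta}+O\Big(\eta L^2\rho T\log^2\Big(2+\frac{D}{\rho T}\Big)\Big).$$

The best $\eta$ gives regret $O(L\sqrt{\rho T}\log(2+D/(\rho T)))$. At $\rho=D/T$ this is the bound of [2], and it is asymptotically smaller whenever $\rho=o(D/T)$. The proof, like that of Section 3, rests on a decomposition of time.

**Events and blocks** Round $r$ consists of the *launch* of $g_r$, followed by the *deliveries* of the gradients in $\mathcal F_r$, one at a time in any order. Number these events $1,\dots,2T$, and let $a_t<b_t$ be the launch and delivery of $g_t$. For an event $e$ of round $r$, put
$$\sigma_e=|\{t:a_t\le e<b_t\}|,\qquad \lambda_e=\lambda(\mathcal C_r).$$
Consecutive values of $\sigma_e$ differ by $1$, and $S=\sum_e\lambda_e$.

A *block of level $j$* is an integer interval $B=[p_B,q_B)=[k2^j,(k+1)2^j)$ with $k\ge1$ and $j\geq0$. Each interval $[a_t,b_t)$ is the disjoint union of the maximal blocks it contains, of which there are at most two per level. Let $P_B$ be the set of rounds $t$ for which $B$ is one of these maximal blocks, and let $h_B=\sum_{t\in P_B}g_t$. For any points $z_1,z_2,\dots$, telescoping gives
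$$\sum_t g_t\cdot(z_{a_t}-z_{b_t})=\sum_Bh_B\cdot\Delta_B,\qquad\text{where }\Delta_B=z_{p_B}-z_{q_B}.\tag{2}$$

**Lemma 2.2.** *(i) We have $\sum_e\sigma_e=\sum_t(b_t-a_t)=2D-T$ and $S\le3L^2D$.*

*(ii) If $P_B\neq\emptyset$ and $e\in B$, then $|P_B|\le\min\{|B|,\sigma_e\}$ and $\lambda(P_B)\le\lambda_e$.*

*Proof.* (i) There are $\sum_s(d_s-1)=D-T$ overlapping pairs $s<t\le\bar s$. In each, exactly two of the four events lie strictly inside the other round's interval. Since $b_t-a_t-1$ counts the events strictly between $a_t$ and $b_t$, we get $\sum_t(b_t-a_t)=T+2(D-T)$. This sum also equals $\sum_e\sigma_e$. Similarly, $\sum_t|\mathcal C_t|=D$ and $\sum_t|\mathcal C_{\bar t}|\le T+2(D-T)$, so (1) bounds $S$.

(ii) Every $t\in P_B$ has $a_t\le e<b_t$, which gives the bounds by $\sigma_e$ and $\lambda_e$. By maximality, $[a_t,b_t)$ does not contain the dyadic parent of $B$. If $B$ is the right half of its parent, this forces $a_t\in(p_B-|B|,p_B]$. If it is the left half, it forces $b_t\in[q_B,q_B+|B|)$. In either case at most $|B|$ rounds qualify. ∎

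*Proof of Theorem 2.1.* Rescale so that $L=1$. Projection onto $K$ does not increase the distance to any $y\in K$, so for $r\le r'$,
$$\|x_{r'}-y\|^2\le\|x_r-y\|^2+\sum_{u=r}^{r'-1}\big(2\eta\,G_u\cdot(y-x_u)+\eta^2\|G_u\|^2\big).\tag{3}$$
As $\mathcal F_u\subseteq\mathcal N_u$, (1) gives $\sum_u\|G_u\|^2\le\rho T$. Let $z_e=x_r$ for every event $e$ of round $r$, so that $z_{a_t}=x_t$ and $z_{b_t}=x_{\bar t}$. By convexity, (2), and (3) over the whole game,
$$R(T)\le\frac1{2\eta}+\frac{\eta\rho T}2+\sum_Bh_B\cdot\Delta_B.\tag{4}$$

We first bound the movement at each level. Call a block *covered* if it lies in some $[a_t,b_t)$. Its sub-blocks are then covered too, and every gradient delivered in it belongs to $\mathcal N_t$. Let $E_j=\sum\|\Delta_B\|^2$ over the covered blocks of level $j$, and put
$$w_j=\min\{1,\sqrt{2^j/\rho}\},\qquad W_j=1+\sum_{i<j}w_i.$$
We claim that
$$\sqrt{E_j}\le\eta\sqrt{\rho T}\,W_j.\tag{5}$$

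Fix a covered block $B$, and let $r$ and $r'$ be the rounds of the events $p_B$ and $q_B$. Every delivery in a round strictly between $r$ and $r'$ is an event of $B$. Let $v_e$ be the gradient delivered at such an event, and let $v_e=0$ for the other $e\in B$. Taking $y=x_r$ in (3),
$$\|\Delta_B\|^2\le\eta^2\sum_{u=r}^{r'-1}\|G_u\|^2+2\eta\sum_{e\in B}v_e\cdot(z_{p_B}-z_e).$$
Write $A^-$ and $A^+$ for the left and right halves of a block $A$. The interval $[p_B,e)$ is the disjoint union of the halves $A^-$ over the blocks $A\subseteq B$ with $e\in A^+$. Hence
$$\sum_{e\in B}v_e\cdot(z_{p_B}-z_e)=\sum_{A\subseteq B,\ |A|\ge2}\Big(\sum_{e\in A^+}v_e\Big)\cdot\Delta_{A^-}.$$
If the halves of $A$ have level $i$, then (1) gives $\|\sum_{e\in A^+}v_e\|^2\le\rho w_i^2|A^+|$.

Now sum over the covered blocks $B$ of level $j$. Their ranges $[r,r')$ are disjoint. For each $i<j$, the right halves of level $i$ have total size at most $T$, and the left halves are distinct covered blocks. By Cauchy–Schwarz,
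$$E_j\le\eta^2\rho T+2\eta\sqrt{\rho T}\sum_{i<j}w_i\sqrt{E_i}.$$
Since $1+2\sum_{i<j}w_iW_i\le1+\sum_{i<j}(W_{i+1}^2-W_i^2)=W_j^2$, induction proves (5).

Next we bound the vectors $h_B$. We have $P_B\subseteq\mathcal N_t$ for any $t\in P_B$, so (1) and Lemma 2.2 give $\|h_B\|^2\le\rho w_j^2|P_B|$ at level $j$. A round $t$ belongs to at most two sets $P_B$ of this level, and to none unless $b_t-a_t\ge2^j$. Therefore
$$\sum_{B\text{ of level }j}\|h_B\|^2\le2\rho w_j^2\min\{T,\,2D/2^j\}.$$
Combining this with (5) by Cauchy–Schwarz,
$$\sum_Bh_B\cdot\Delta_B\le\sqrt2\,\eta\rho T\sum_{j\ge0}w_jW_j\min\Big\{1,\sqrt{\frac{2D}{2^jT}}\Big\}.$$

Let $M=\max\{\rho,2D/T\}$, and note that $W_j\le5+\max\{0,\log(2^j/\rho)\}$. In the last sum, the levels with $2^j<\rho$ contribute $O(1)$. Those with $\rho\le2^j\le M$ contribute $O(\log^2(2M/\rho))$. The remaining terms decay geometrically and contribute $O(\log(2M/\rho))$. Substituting into (4) completes the proof. ∎

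*Remark* 2.3. For this algorithm, the neighborhoods $\mathcal N_t$ cannot be replaced by the backlogs. Let $\mathbf e_0,\dots,\mathbf e_k$ be orthonormal, let $w=(\mathbf e_0+k^{-1/2}\sum_{i\ge1}\mathbf e_i)/\sqrt2$, and take $K=\{\theta w:|\theta|\le\frac12\}$ and $x_1=0$. The adversary launches the linear costs $\mathbf e_1,\dots,\mathbf e_k$ and withholds them until the end of $k$ further undelayed rounds with cost $\mathbf e_0$. It then does the same with all signs reversed, and repeats this cycle of $4k$ rounds. Every backlog is orthonormal, so $S=2T$.

For $\eta\le1/(3k)$, the iterate never reaches an endpoint of $K$. In each cycle it returns to $0$ and loses
$$\tfrac\eta2\big((k+\sqrt k)^2-k(k-1)\big)\ge\eta k^{3/2}.$$
Together with the two undelayed instances in Appendix A, this gives worst-case regret $\Omega(k^{1/4}\sqrt T)$ for every $\eta$, when $T\ge k^3$ is a multiple of $4k$. The optimal bound in terms of $S$ therefore requires another algorithm.

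## 3 Repelling the leader

**Paying for movement** By (2), delay is costly only when the player moves across a block. We will make such movement earn negative regret. To do so, we follow the regularized leader and push it slightly *away* from the position it held at the start of each current block.

**Following the repelled leader** Fix $\eta>0$ and $\kappa\ge1$, and let $W=10+\log\kappa$. For a block $B$ and an event $e\in B$, let $s_B(e)=\min\{\sigma_{e'}:p_B\le e'\le e\}$, and define
$$\omega_B(e)=\min\Big\{1,\ \sqrt{\frac{s_B(e)}{|B|}},\ \sqrt{\frac{\kappa|B|}{\sigma_{p_B}}}\Big\},\qquad\alpha_B(e)=\frac{\omega_B(e)}{4W}.$$
Both are $0$ if $\sigma_{p_B}=0$. These weights do not increase with $e$. We write $s_B$, $\omega_B$ and $\alpha_B$ for the values at the last event of $B$.

Let $v_e$ be the gradient delivered at event $e$, with $v_e=0$ at a launch. The algorithm `follow-the-repelled-leader` starts at any $z_1\in K$. After event $e$ it moves to the point $z_{e+1}$ that minimizes over $K$ the function
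$$\Phi_{e+1}(y)=\|y-z_1\|^2+2\eta\sum_{e'\le e}v_{e'}\cdot y-\sum_{B\supseteq\{e,e+1\}}\alpha_B(e)\,\|y-z_{p_B}\|^2.$$
In round $t$ it plays $x_t=z_{a_t}$.

The weights sum to at most $1/4$ (Lemma 3.2), so $\Phi_{e+1}$ is strongly convex. Summing over the same blocks,
$$z_{e+1}=\pi_K\bigg(\frac{z_1-\eta\sum_{e'\le e}v_{e'}-\sum_B\alpha_B(e)z_{p_B}}{1-\sum_B\alpha_B(e)}\bigg).$$
The algorithm thus stores $O(\log T)$ vectors and makes one projection per event. It counts deliveries, but never asks which round a gradient came from.

**Theorem 3.1.** *For all $\eta>0$ and $\kappa\ge1$, all convex losses with $\|g_t\|\le L$, and arbitrary delays,* `follow-the-repelled-leader` *satisfies*
$$R(T)\le\frac1{2\eta}+3\eta\,(10+\log\kappa)^2\Big(S+\frac{4L^2D}{\kappa}\Big).$$

At $\kappa=1$ this is the bound $O(1/\eta+\eta L^2D)$ of [2]. The choices $\kappa=4L^2D/S$ and $\eta=1/(W\sqrt{12S})$ give
$$R(T)\le\sqrt{12S}\,\Big(10+\log\frac{4L^2D}S\Big).\tag{6}$$
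Here $S$ and $D$ may be replaced throughout by any known upper bounds that satisfy $S\le3L^2D$. Appendix B dispenses with this knowledge at a logarithmic cost.

The proof takes three lemmas. The first says that only about $\log\kappa$ levels carry weight at any time.

**Lemma 3.2.** *For every event $e$, we have $\sum_{B\ni e}\omega_B(e)\le W$.*

*Proof.* At most one block of each level contains $e$. If $\sigma_e=0$, all their weights vanish. Otherwise, the blocks with $|B|\ge\sigma_e/2$ have $\omega_B(e)\le\sqrt{\sigma_e/|B|}$, and contribute at most $\sqrt2/(1-2^{-1/2})<5$.

For the other blocks, $\sigma_{p_B}\ge\sigma_e-|B|>\sigma_e/2$, so $\omega_B(e)\le\min\{1,\sqrt{2\kappa|B|/\sigma_e}\}$. At most $1+\log\kappa$ of them have $|B|\ge\sigma_e/(2\kappa)$. The rest contribute at most $1/(1-2^{-1/2})<4$. ∎

The second says that movement is paid for at all levels at once.

**Lemma 3.3.** *For every $N\le2T$ and $y\in K$,*
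$$\sum_{e\le N}v_e\cdot(z_e-y)+\frac1{2\eta}\sum_{B\subseteq[1,N]}\alpha_B\|\Delta_B\|^2\le\frac1{2\eta}+\eta\sum_{e\le N}\|v_e\|^2.$$

*Proof.* Let $\Phi_1(x)=\|x-z_1\|^2$ and $m_e=\Phi_e(z_e)$. By Lemma 3.2, the coefficient of $\|x\|^2$ in $\Phi_e(x)$ is at least $3/4$. Since $z_e$ minimizes $\Phi_e$ over $K$,
$$\Phi_e(x)\ge m_e+\tfrac34\|x-z_e\|^2\qquad\text{for all }x\in K.$$
A block containing $e$ either starts at $e$, or appears in $\Phi_e$ with weight $\alpha_B(e-1)\ge\alpha_B(e)$. Hence, for $x\in K$,
$$\begin{aligned}
\Phi_{e+1}(x)-\sum_{B:\,q_B=e+1}\alpha_B\|x-z_{p_B}\|^2
&\ge\Phi_e(x)+2\eta\,v_e\cdot x-\sum_{B:\,p_B=e}\alpha_B(e)\|x-z_e\|^2\\
&\ge m_e+2\eta\,v_e\cdot x+\tfrac12\|x-z_e\|^2\\
&\ge m_e+2\eta\,v_e\cdot z_e-2\eta^2\|v_e\|^2.
\end{aligned}$$
At $x=z_{e+1}$, the left side is $m_{e+1}-\sum_{B:\,q_B=e+1}\alpha_B\|\Delta_B\|^2$. Sum over $e\le N$, and use $m_1=0$ and
$$m_{N+1}\le\Phi_{N+1}(y)\le1+2\eta\sum_{e\le N}v_e\cdot y.$$
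Dividing by $2\eta$ gives the claim. ∎

The third relates the weights to the spectral delay.

**Lemma 3.4.** *We have $\sum_{B:\,P_B\ne\emptyset}\|h_B\|^2/\alpha_B\le4W^2(S+4L^2D/\kappa)$.*

*Proof.* Let $P_B\neq\emptyset$. Then $s_B\ge1$, so $\alpha_B>0$. We first show that
$$\|h_B\|^2\le\omega_B^2\sum_{e\in B}\Big(\lambda_e+\frac{2L^2\sigma_e}\kappa\Big).\tag{7}$$
By (1) and Lemma 2.2(ii),
$$\|h_B\|^2\le|P_B|\min_{e\in B}\lambda_e\le\min\Big\{1,\frac{s_B}{|B|}\Big\}\sum_{e\in B}\lambda_e.$$
This proves (7) unless $\omega_B^2=\kappa|B|/\sigma_{p_B}<1$. In that case $|B|<\sigma_{p_B}$. As $\sigma_e$ falls by at most $1$ per event, $\sum_{e\in B}\sigma_e\ge|B|\sigma_{p_B}/2$, and so
$$\|h_B\|^2\le L^2|B|^2=\omega_B^2\,\frac{L^2|B|\sigma_{p_B}}\kappa\le\omega_B^2\sum_{e\in B}\frac{2L^2\sigma_e}\kappa.$$

Now divide (7) by $\alpha_B=\omega_B/(4W)$ and sum over $B$. The result is at most
$$4W\sum_e\Big(\lambda_e+\frac{2L^2\sigma_e}\kappa\Big)\sum_{B\ni e}\omega_B(e).$$
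Lemmas 3.2 and 2.2(i) finish the proof. ∎

*Proof of Theorem 3.1.* Fix $y\in K$. By convexity and (2),
$$\sum_t\big(f_t(x_t)-f_t(y)\big)\le\sum_tg_t\cdot(x_t-y)=\sum_ev_e\cdot(z_e-y)+\sum_Bh_B\cdot\Delta_B.\tag{8}$$
For each block with $P_B\neq\emptyset$,
$$h_B\cdot\Delta_B\le\frac{\alpha_B}{2\eta}\|\Delta_B\|^2+\frac{\eta}{2\alpha_B}\|h_B\|^2.$$
Lemma 3.3 absorbs the first terms and Lemma 3.4 bounds the second. Thus (8) is at most
$$\frac1{2\eta}+\eta\sum_t\|g_t\|^2+2\eta W^2\Big(S+\frac{4L^2D}\kappa\Big).$$
Finally, $\sum_t\|g_t\|^2\le\sum_t\lambda(\mathcal C_t)\le S$. ∎

*Remark* 3.5. With timestamps, the theorem combines with skipping [4, 5, 6]. Treat a gradient that has not arrived within $\beta$ rounds as a delivered zero vector. This adds at most $L\,|\{t:d_t>\beta\}|$ to the regret, and Theorem 3.1 applies to the modified sequence. For any set $Q$, let $\nu=|Q|+(\sum_{t\notin Q}d_t)^{1/2}$ and $\beta=\lceil\nu\rceil$. Then at most $\nu$ rounds are skipped, and the modified total delay is at most $\nu\beta$. The tuned regret is therefore $O(L\nu)$ even before any gain from incoherence.

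## 4 Masking the fast gradients

The logarithm in (6) comes from adding up levels, and might look like an artifact of the proof. We now show that no algorithm avoids it. The adversary makes the promptly delivered costs predictable, and uses the delayed costs to cancel exactly the part that the player could predict.

**Theorem 4.1.** *Let $m$ and $k\le N$ be positive integers, and let $T=mN$. There is a convex set $K$ of diameter $1$, in dimension at most $4N$, and a distribution over linear losses and delays with the following properties. Always $\|g_t\|\le L$, $d_t\le(k+1)m$ and $\lambda(\mathcal C_r)\le mL^2$ for all $t$ and $r$. Every algorithm, even if randomized and given timestamps, has*
$$\mathbf E[R(T)]\ge\frac{L\sqrt{mT}\,\ln(k+1)}{70}.$$

To compare with (6), take any budgets $S$ and $D$ with $2L^2T\le S\le L^2D$ and $D\le T^2$. Set
$$m=\Big\lfloor\frac S{2L^2T}\Big\rfloor,\qquad k+1=\Big\lfloor\frac D{mT}\Big\rfloor,\qquad N=\Big\lfloor\frac Tm\Big\rfloor,$$
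and pad the game with undelayed zero costs. Then $1\le k\le N$, both budgets are respected, and the expected regret is $\Omega(\sqrt S\log(2+L^2D/S))$. Hence (6) is minimax optimal throughout this range.

*Proof.* Rescale so that $L=1$. Let $U=\{1-k,\dots,N+k\}$, so that $|U|\le3N$. For $j\in U$, let $\xi_j=\pm\mathbf e_j\in\mathbb R^U$ with independent uniform signs. For $1\le i\le N$, define a *slow* and a *fast* vector by
$$u_i=\sum_{0<|\ell|\le k}\frac{\xi_{i+\ell}}\ell,\qquad v_i=\sum_{\ell=1}^k\frac{\xi_{i-\ell}}\ell.$$
Their sum involves only later signs:
$$u_i+v_i=\sum_{\ell=1}^k\frac{\xi_{i+\ell}}\ell.\tag{9}$$
The inner products among these vectors do not depend on the signs, and $\|v_i\|^2\le2$.

Let $M$ be the Gram matrix of $u_1,\dots,u_N$. By Parseval's identity,
$$\|M\|^{1/2}\le2\sup_{0<\theta\le\pi}\Big|\sum_{\ell=1}^k\frac{\sin\ell\theta}\ell\Big|\le2(1+\pi)<9.$$
Indeed, the terms with $\ell\le1/\theta$ contribute at most $1$, and summation by parts bounds the others by $\theta/\sin(\theta/2)\le\pi$.

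We append coordinates to obtain exact orthogonality. Let $A=(100I-M)^{1/2}$, so that $A^2\succeq19I$. Let $\beta_i=(u_j\cdot v_i)_{j=1}^N$, so that $\|\beta_i\|^2\le81\cdot2$. Neither $A$ nor $\beta_i$ is random. In $\mathbb R^U\oplus\mathbb R^N$, put
$$\hat u_i=\tfrac1{10}(u_i,\ A\mathbf e_i),\qquad\hat v_i=\tfrac1{10}(v_i,\ -A^{-1}\beta_i).$$
The $\hat u_i$ are orthonormal, and $\hat u_j\cdot\hat v_i=0$ for all $i$ and $j$. Also $\|\hat v_i\|^2\le(2+162/19)/100<1$. Let $K=\{(x,0):\|x\|\le\frac12\}$.

Divide the game into $N$ stages of $m$ rounds, and toss an independent fair coin for each stage $i$.

- On heads, every round of the stage has cost vector $\hat u_i$, delivered at the end of stage $\min\{i+k,N\}$.
- On tails, every round has cost vector $\hat v_i$, delivered at the end of stage $i$.

A backlog contains at most $m$ copies each of some slow vectors and of at most one fast vector. These vectors are pairwise orthogonal, so $\lambda(\mathcal C_r)\le m$. The bound on the delays is immediate.

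Everything the player has seen before a move in stage $i$ is determined by the earlier coins and the vectors $\xi_j$ with $j<i$. Condition on these and on the player's own randomness. By (9), the $\mathbb R^U$ component of the cost vector has conditional mean zero. The other component is orthogonal to $K$. Hence the player's expected total loss is $0$.

Now consider the point $y=\big(-\sum_{j\in U}\xi_j/(2\sqrt{|U|}),\,0\big)\in K$. With $H_k=\sum_{\ell=1}^k1/\ell\geq\ln(k+1)$, we have
$$\hat u_i\cdot y=0,\qquad\hat v_i\cdot y=-\frac{H_k}{20\sqrt{|U|}}.$$
Half of the stages are fast in expectation, so
$$\mathbf E[R(T)]\ge\frac{mNH_k}{40\sqrt{3N}}\ge\frac{\sqrt{mT}\,\ln(k+1)}{70}.\qquad∎$$

*Remark* 4.2. It matters that the delays vary. Suppose that every delay equals $d$ and every backlog is orthogonal. Grouping $d$ rounds at a time gives $\lceil T/d\rceil$ gradients of length at most $L\sqrt d$, each with delay at most $2$, and [2] yields regret $O(L\sqrt T)$. The case $m=1$ of Theorem 4.1 shows that randomly mixing the delays $1$ and $d$ costs a further factor of $\log d$.

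## 5 Conclusion

We have sharpened the $O(L\sqrt D)$ bound for adversarial delays to $\Theta(\sqrt S\log(2+L^2D/S))$, which charges undelivered gradients only for how much they align. Orthogonality does not make delay free on a general convex domain, but it does make the price logarithmic. Unmodified gradient descent obtains this benefit when each gradient's whole neighborhood is incoherent. Repulsion from a few past points obtains it when only the backlogs are.

Two questions remain open. We do not know the exact price of not knowing $S$. Our lower bound also uses dimension proportional to the number of stages, and the optimal dependence on the dimension is undetermined.

## A A hard orbit for gradient descent

The proof of Theorem 2.1 loses one logarithm to repeated projection, in (5), and a second to the sum over levels. The resulting bound is tight, even when the costs are coordinate vectors.

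**Theorem A.1.** *Let $d\ge8$ be a power of two, let $\rho\geq1$ and $N\ge4d\log^4d$ be integers, and let $T=\rho N$. For every $\eta>0$, there are a domain, a starting point, linear losses and delays with $L=1$, $d_t\le\rho d$ and $\lambda(\mathcal N_t)\le\rho$ on which* `online-gradient-descent` *has regret $\Omega(\sqrt{\rho T}\log d)$.*

*Proof.* It suffices to treat $\rho=1$. For general $\rho$, take the $N$-round instance for step size $\rho\eta$, repeat each round $\rho$ times, and deliver the copies together. This multiplies the regret by $\rho$.

**Extreme step sizes** Take $K=[0,1]$ and $x_1=1$, with no delays. The constant cost $+1$ gives regret at least $\frac12\min\{T,1/\eta\}$. The alternating costs $+1,-1,\dots$ give regret at least $\lfloor T/2\rfloor\min\{\eta,1\}$. These instances settle the cases $\eta\le1/(\sqrt T\log d)$ and $\eta\ge1/(\sqrt d\log d)$, respectively. For the remaining $\eta$, it suffices to force regret $\Omega(\eta T\log^2d)$.

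**The domain** Write $d=2^{J+2}$. On $\mathbb Z$, define
$$\tau_k(i)=\max\{0,1-|i|/2^k\},\qquad\varphi=\sum_{k=0}^J(k+1)\tau_k,\qquad h(i)=\sum_{s\in\mathbb Z}(-1)^s\varphi(i-sd).$$
The function $\varphi$ is supported on $|i|<d/4$. The function $h$ is even and satisfies $h(i+d)=-h(i)$, so it is well defined on $\mathbb Z_{2d}$. For an absolute constant $0<c\le1/5$ to be chosen, define $p_t\in\mathbb R^{\mathbb Z_{2d}}$ by
$$p_t(i)=-c\eta\,h(i-t),$$
and let $K$ be the convex hull of these points. It contains $0$, because $p_d=-p_0$. Its diameter is at most $1$, because
$$\|p_t\|\le c\eta\sqrt2\sum_{k=0}^J(k+1)2^{k/2}\le\tfrac52c\eta\sqrt d\log d\le\tfrac12.$$

**The orbit** We claim that $\pi_K(p_{t-1}-\eta\mathbf e_t)=p_t$, with indices modulo $2d$. By cyclic symmetry, it is enough to verify that $(p_{-1}-\eta\mathbf e_0-p_0)\cdot(p_j-p_0)\le0$ for $1\le|j|\le d$. Let $\Gamma(j)=\sum_{i\in\mathbb Z_{2d}}h(i)h(i+j)$, and let $\nabla$ denote the forward difference. The required inequality is
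$$c\,\big(\nabla\Gamma(j)-\nabla\Gamma(0)\big)\le h(0)-h(j).\tag{10}$$

Let $m=\lfloor\log|j|\rfloor\le J+2$. We have $h(j)\le\varphi(j)$, and $\tau_k(j)=0$ for $k\le m$. Hence
$$h(0)-h(j)\ge\sum_{k=0}^{\min\{m,J\}}(k+1)\ge\frac{(m+1)^2}{18}.$$

For the left side of (10), let $Q=\varphi*\varphi$, which is supported on $|i|<d/2$. Then $\Gamma(j)=2\sum_s(-1)^sQ(j-sd)$. It follows that $|\nabla\Gamma(j)|=2|\nabla Q(i)|$, where $i\in[-d/2,d/2)$ is congruent to $j$ modulo $d$. Note that $|i|\le|j|$.

For $k\le l$, consider $\psi=\tau_k*\tau_l$. Its first differences are at most $\|\tau_k\|_1\|\nabla\tau_l\|_\infty=2^{k-l}$ in absolute value. Its second differences are at most $\|\tau_k\|_\infty\|\nabla^2\tau_l\|_1=2^{2-l}$. As $\psi$ is even, the second bound gives $|\nabla\psi(i)|\le(|i|+1)2^{2-l}\le2^{m+3-l}$. Therefore
$$\begin{aligned}
|\nabla Q(i)|&\le2\sum_{k\le l}(k+1)(l+1)\,2^{-l}\min\{2^k,2^{m+3}\}\\
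&\le8\sum_{k\ge0}(k+1)^2\min\{1,2^{m+3-k}\}=O\big((m+1)^2\big).
\end{aligned}$$
The same estimate applies to $\nabla Q(0)$. Thus (10) holds for a sufficiently small absolute constant $c$.

**The regret** Start at $x_1=p_0$, and give round $t$ the cost vector $\mathbf e_t$ and the delay $d$, truncated at the horizon. Each $\mathcal N_t$ lies within $2d-1$ consecutive rounds, so its gradients are orthonormal. By the claim, $x_t=p_{\max\{t-d,0\}}$. Every round $t\ge d$ has loss $-c\eta h(d)=c\eta\varphi(0)$, and every earlier round has loss at least $-c\eta\varphi(0)$. Since $\varphi(0)=(J+1)(J+2)/2$, the regret against $0\in K$ is at least
$$c\eta\,\varphi(0)(T-2d)=\Omega(\eta T\log^2d).\qquad∎$$

## B Leaders without tuning

A player without timestamps cannot in general compute $S$, even in hindsight. It can, however, observe its own movement, and slow down when it has moved too much.

**Theorem B.1.** *There is a deterministic algorithm that knows only $T\ge2$ and $L$, uses no timestamps, and satisfies $R(T)=O(L\sqrt T+\sqrt S\log^{3/2}T)$.*

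*Proof.* Use the weights of Section 3 with $\kappa=T^2$, and divide the events into phases $i=0,1,\dots,I$. Phase $i$ runs `follow-the-repelled-leader` from the current point with step size $\eta_i=2^{-i}/(L\sqrt T)$. It uses only the gradients delivered in the phase and the blocks that start in it. The phase ends as soon as $\sum\alpha_B\|\Delta_B\|^2$, over the blocks it has both started and completed, reaches $2$.

The proof of Lemma 3.3 needs only that the weights are nonincreasing and sum to at most $1/4$ at each event, so it applies to each phase. If phase $i$ has $T_i$ deliveries, its contribution to $\sum_ev_e\cdot(z_e-y)$ is at most
$$-\frac1{2\eta_i}+\eta_iL^2T_i\quad\text{for }i<I,\qquad\frac1{2\eta_I}+\eta_IL^2T_I\quad\text{for }i=I.$$
Every contribution is at least $-LT$, so $2^i\le4\sqrt T$ for $i<I$, and $I=O(\log T)$. Adding the contributions gives
$$\sum_ev_e\cdot(z_e-y)\le\frac1{2\eta_0}+\eta_0L^2T=\tfrac32L\sqrt T.$$

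It remains to bound the delay term in (8). Since $\|\Delta_B\|\le1$, the blocks containing any one event contribute at most $1/4$ to $\sum_B\alpha_B\|\Delta_B\|^2$. The blocks inside one phase therefore contribute at most $9/4$. Every other block contains the first event of some phase. Thus $\sum_B\alpha_B\|\Delta_B\|^2\le\frac52(I+1)$. By Cauchy–Schwarz, Lemma 3.4 and $D\le T^2$,
$$\sum_Bh_B\cdot\Delta_B\le\sqrt{\tfrac52(I+1)}\cdot2W\sqrt{S+4L^2}=O\big((\sqrt S+L)\log^{3/2}T\big).$$
Substituting both estimates into (8) proves the theorem. ∎
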